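# Remainder Adapters: The Field-of-Values Rate of GMRES at an Average Precision Independent of the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested mixed-precision solvers aim to do most of their work in the cheapest format. Their convergence theory, however, asks that format for about $\log_2\kappa$ bits, where $\kappa$ is the condition number. We remove this requirement for matrices whose field of values lies in a known compact convex set $\Omega$ that excludes the origin. Let $g\le\ln2$ be the value at the origin of the Green function of $\Omega$. On this class, unrestarted GMRES in exact arithmetic needs $(\ln(1/\tau)+O(1))/g$ steps in the worst case to reach relative residual $\tau$.

We construct a solver tree that needs $(1+\varepsilon)\ln(1/\tau)/g+O(1/(\varepsilon g))$ matrix-vector products. The analysis uses a floating-point model without overflow or underflow in which every product, vector update, and cast is rounded. If $\ln(1/\tau)\le1/g$, the mean significand length over all these operations is $\log_2\gamma+O(1/\varepsilon)$. Here $\gamma$ is the rounding constant of one operation, which is bounded for matrices with a bounded number of nonzeros per row and column.

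We also determine the value of additional formats. In the same model, the optimal worst-case cost of halving the residual of a positive definite system deterministically with $L$ formats, charging each vector operation its significand length, is $\Theta(\sqrt\kappa\,\log^{(L)}\kappa)$. Here $\log^{(L)}$ is the $L$-fold iterated logarithm. The constants are large, and we report no experiments.

## 1 Introduction

The cost of a sparse iterative solve is the number of passes over the data times the cost of one pass. Krylov methods reduce the first factor, and low precision reduces the second. The two savings appear to conflict. A long iteration usually indicates an ill-conditioned matrix, and a format with unit roundoff $u$ cannot distinguish such a matrix from a singular one once $\kappa u$ exceeds one.

Nested solvers place low-precision iterations inside higher-precision ones. Suzuki and Iwashita [2] did this with three formats and found that iteration counts changed little. Li and Bajaj [1] introduced CAMPS, in which each precision boundary is an adapter and adapters can be nested to any depth. Their recursive convergence theorem asks every child to reduce the residual that it receives. In the worst case this requires $\kappa u\lesssim1$ in every format that runs an adapter or a Krylov iteration. Their work thus leaves two basic questions open:

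1. Can a format of fixed length do almost all the work, however large $\kappa$ is, without slowing convergence?
2. Is a deep hierarchy of formats ever necessary?

This paper answers both positively, for a known field-of-values enclosure and the rounding model of Section 3.

The main step is to change what a parent asks of its child. An iteration applies a residual polynomial $P$ to a vector. We split it as $P(z)=T(z)+z^mQ(z)$, where $T$ is a Taylor polynomial at the origin of fixed degree $m-1$. The parent applies $T$, and the child applies only the remainder $Q$. An error of the child then enters the inputs of later nodes multiplied by $A^m$. That factor suppresses it near the origin, and a small amount of damping removes it elsewhere.

This interface is closed under composition. The remainder of a product of two polynomials takes one call for each factor and a fixed number of further operations. No work is repeated, so no constant factor is lost per level.

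Our contributions are as follows.

- **A new adapter** whose child need not reduce any residual, with an exact formula for the propagation of its errors (Lemma 1).
- **A stability theorem at every depth.** The precision of a node depends on its height and on nearby step sizes, with no condition of the form $\kappa u<1$ (Theorem 1).
- **Convergence at the optimal Krylov rate for the class**, up to a factor $1+\varepsilon$, at a mean precision independent of $\kappa$ (Theorem 2). The solver uses no inner products and no transposes.
- **A strict hierarchy in the number of formats** for positive definite systems (Theorem 3). One, two, and three formats cost $\log\kappa$, $\log\log\kappa$, and $\log\log\log\kappa$ bits per operation, respectively.

## 2 Related Work

**Iterative refinement.** Classical refinement assumes that the low-precision solve contracts [3]. GMRES-based refinement tolerates a poorer factorization by running its Krylov iteration in a higher precision [4]. The recent study of stationary inner solvers by Yamazaki and Szyld [5] retains the restriction $\kappa u<1$. Kiełbasiński's binary cascade [6] is an early recursion in which each level calls a less precise level twice. Our tree has this shape, but the bottom of his cascade must already solve the system to some accuracy.

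**Krylov methods in finite precision.** Greenbaum [7] and Musco, Musco, and Sidford [8] showed that Lanczos-based methods keep their polynomial convergence bounds with logarithmically many bits in every operation. Inexact Krylov theory [9] relaxes the products as the residual falls, but its tolerances contain a smallest singular value and its other operations are exact. Reliable updates [10] periodically restore a residual in higher precision. Our adapter also rebuilds a vector in the parent's precision.

**Work at several accuracies.** Gradient sliding [11, 12] evaluates parts of an objective at different frequencies, and Paing and Jacot [13] study gradient oracles whose price grows with their accuracy. These results concern oracle calls, whereas we also round and charge the vector operations. Compact multigrid [14] uses a constant number of bits per unknown by exploiting a hierarchy of grids, which we do not assume. Kelner [15] obtains a bit complexity that is logarithmic in $\kappa$ but carries an additional factor of the dimension, so his bound and ours are incomparable.

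**The closest prior art.** Two ingredients are borrowed.

- Richardson iteration with Fejér points in a binary ordering is due to Fischer and Reichel [16], following the stable Chebyshev orderings of Lebedev and Finogenov [17].
- Croci and Rosilho de Souza [18] compute the leading Taylor terms of a stabilized Runge–Kutta polynomial in high precision and the rest in low precision. They use two formats, with the aim of preserving the order of a time integrator.

**Positioning.** We make the Taylor splitting recursive and prove that the recursion is stable for polynomials of unbounded degree. To our knowledge, no earlier result attains the Krylov rate with all vector arithmetic at a mean precision independent of $\kappa$, even for general sparse positive definite matrices.

## 3 Grammar

Norms are Euclidean. The letters $C,c,C_0,C_1,\dots$ denote positive absolute constants, and the unnumbered ones may change between occurrences.

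**The matrix class.** Let $\Omega\subset\mathbb C$ be compact and convex, with more than one point and $0\notin\Omega$. We solve $Ax=b$, where the field of values satisfies $W(A)\subset\Omega$. Let $\psi$ map $\{|\omega|>1\}$ conformally onto the complement of $\Omega$, with $\psi(\infty)=\infty$ and $\psi(\rho)=0$ for a real $\rho>1$. Then $g=\ln\rho$, and $\chi=|\psi'(\infty)|$ is the capacity of $\Omega$. We assume

$$
\max_{z\in\Omega}|z|=1,\qquad \Omega\subset\{\operatorname{Re}z>0\},\qquad \rho\le2. \tag{1}
$$

The first two conditions follow from multiplying the system by a scalar. The third selects the slowly converging case and can be arranged by enlarging $\Omega$.

We have $\|A\|\le2$. The Crouzeix–Palencia theorem [19] gives, for every polynomial $p$,

$$
\|p(A)\|\le3\max_\Omega|p|. \tag{2}
$$

The benchmark is exact GMRES. Its relative residual after $k$ steps is at most $3\rho^{-k}$ [20]. It is at least $\rho^{-k}$ for some normal matrix in the class and some $b$, by the Bernstein–Walsh inequality and [21].

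**Rounding model.** A $t$-bit format has unit roundoff $u=2^{-t}$. An *operation* is a product with $A$ or a vector update. We assume that there is $\gamma\ge1$ such that, whenever $\gamma u\le1$,

$$
\|\operatorname{fl}(Av)-Av\|\le\gamma u\|v\|, \tag{M1}
$$

$$
\|\operatorname{fl}(\alpha v+\beta w)-(\alpha v+\beta w)\|\le\gamma u\,(|\alpha|\|v\|+|\beta|\|w\|). \tag{M2}
$$

These bounds include the rounding of $A$, $\alpha$, and $\beta$ to the format. A cast to a shorter format counts as an update, and promotion is exact. The errors are otherwise arbitrary.

If $A$ has at most $k$ nonzeros per row and column, standard floating-point arithmetic without overflow or underflow satisfies the model with $\gamma=O(k^{3/2})$. This follows from the usual componentwise bounds [3] and $\|\,|A|\,\|\le\sqrt k\|A\|$. All scalar coefficients below are precomputed from $\Omega$ and $\varepsilon$.

**Remainder nodes.** Fix $m=101$. Let $M$ be a power of two, and let $P_1,\dots,P_M$ be polynomials with $P_i(0)=1$. For an interval $I$ of indices, put $P_I=\prod_{i\in I}P_i$, with $P_\emptyset=1$.

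A *block* is a dyadic interval $D=(D^-,D^+]$ of $\mathcal R=(0,M]$. The blocks form a binary tree with root $\mathcal R$. For each block, write

$$
P_D=T_D+z^mQ_D,\qquad \deg T_D<m .
$$

The node for $D$ receives $v$ and approximates $Q_D(A)v$ in its own format. The grammar is

$$
\mathrm{Rem}_D\ ::=\ \mathrm{Horner}_D\ \ \big|\ \ \mathrm{Adapter}_D[\mathrm{Rem}_{D_1},\mathrm{Rem}_{D_2}].
$$

The first production applies to leaves. In the second, $D_1$ and $D_2$ are the left and right halves of $D$. No child has a longer format than its parent.

## 4 Adapter

### 4.1 Adapter algorithm

Define $S_D$ by $T_{D_2}T_{D_1}=T_D+z^mS_D$. Expanding $P_{D_2}P_{D_1}$ gives

$$
Q_D=S_D+T_{D_2}Q_{D_1}+Q_{D_2}P_{D_1}. \tag{3}
$$

**Algorithm 1.** $\mathrm{Rem}_D(v)$. All polynomial expressions use Horner's rule in the format of $D$.

1. Round $v$ to the format of $D$. If $D$ is a leaf, return $Q_D(A)v$.
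2. Compute $w_1=\mathrm{Rem}_{D_1}(v)$.
3. Form $v'=T_{D_1}(A)v+A^mw_1$.
4. Compute $w_2=\mathrm{Rem}_{D_2}(v')$.
5. Return $S_D(A)v+T_{D_2}(A)w_1+w_2$.

An adapter performs $2m-1$ products of its own, whatever its height.

### 4.2 Child-to-parent propagation

Let $v_D$ be the vector handed to node $D$ and $w_D$ the vector it returns. Put $E_D=w_D-Q_D(A)v_D$.

**Lemma 1 (Propagation).** *Let $e_0,e_1,e_2$ be the errors that an adapter $D$ commits in steps 1, 3, and 5. Then*

$$
\begin{aligned}
v_{D_1}&=v_D+d_{D_1},\\
v_{D_2}&=P_{D_1}(A)v_D+A^mE_{D_1}+d_{D_2},\\
E_D&=P_{D_2}(A)E_{D_1}+E_{D_2}+f_D,
\end{aligned}
$$

*where $d_{D_1}=e_0$, $d_{D_2}=P_{D_1}(A)e_0+e_1$, and $f_D=Q_D(A)e_0+Q_{D_2}(A)e_1+e_2$.*

We call $d_{D_1}$, $d_{D_2}$, and $f_D$ the *local errors* of $D$. A leaf has the single local error $f_D=E_D$. The second identity is the reason for the construction: the first child's entire error reaches the second child through the factor $A^m$. All proofs are in Appendix A.

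### 4.3 The leaf polynomials

Let $\ell\ge2m$ be an integer. Let $M$ be the least power of two with $\rho^M\ge2$, and put $N=\ell M$. Then

$$
\frac{\ln2}{g}\le M<\frac{2\ln2}{g},\qquad 2^\ell\le\rho^N<4^\ell. \tag{4}
$$

For a phase $\varphi$, take the Fejér points

$$
\zeta_k=\psi\big(e^{\mathrm i(\varphi+2\pi k/N)}\big),\qquad 0\le k<N.
$$

Leaf $i$ receives the $\ell$ indices $k$ that are congruent modulo $M$ to the bit reversal of $i-1$. A block $D$ then receives $\ell|D|$ points whose preimages are equally spaced on the unit circle.

Let $\pi_I(z)=\prod(1-z/\zeta_k)$, taken over the points of the leaves in $I$. We set

$$
P_i=s\,\pi_{\{i\}},\qquad s(z)=1-\frac z2+\frac{z^2}4 .
$$

The factor $s$ is the residual polynomial of one extragradient step, and it supplies the damping.

A point $\zeta_k$ near the origin is a very long Richardson step, and nearby nodes need extra precision. To measure this effect, define

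$$
\delta_D=\prod_{k\text{ in }D}\frac{|\zeta_k|}{\chi\rho},\qquad
\mu_i=1+\sum_{D\text{ near }i}\frac{\delta_D^{-1/4}}{|D|}.
$$

A block is *near* $i$ if it contains $i$ or is adjacent to the block of the same size that contains $i$. We call $\varphi$ *admissible* if

$$
\frac1M\sum_{i=1}^M\mu_i+\mu_1+\delta_{\mathcal R}^{-1/4}\le42. \tag{5}
$$

This condition can be checked without access to $A$.

**Lemma 2 (Partial products).** *At least half of all phases are admissible. For every phase, $\max_\Omega|\pi_{\mathcal R}|\le4\rho^{-N}/\delta_{\mathcal R}$, and*

$$
\max_\Omega|\pi_I|\le2^{16}\mu_i^8|I|^{12}\qquad\text{for every interval $I$ and every } i\in I .
$$

From now on, $\varphi$ is admissible. Let $\mu_D$ be the largest $\mu_i$ over the leaves of $D$ and the leaf directly after $D$, if there is one. Put

$$
Z_D=2^\ell\,|D|\,\mu_D .
$$

This number does not decrease from a child to its parent.

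**Lemma 3 (Local bounds).** *There is $C_1$ such that $H_D=Z_D^{C_1}$ has the following properties for every block $D$. Empty intervals are allowed.*

1. *If $I\subset D$ is an interval, then $\|P_I(A)\|\le H_D$.*
2. *If the interval $I$ begins directly after $D$, then*
$$
\|P_I(A)\|\le H_D(1+|I|)^{12},\qquad \|A^mP_I(A)\|\le H_D(1+|I|)^{-2}.
$$
3. *We have $\|Q_D(A)\|\le H_D$. The sum of the moduli of the coefficients is at most $H_D$ for $T_D$, for $S_D$ when $D$ is an adapter, and for $Q_D$ when $D$ is a leaf.*

### 4.4 Guarantees: stability, convergence, and cost

**Theorem 1 (Stability at every depth).** *There is $C_2$ with the following property. Assume (1), $W(A)\subset\Omega$, and (M1)–(M2), and use the leaves of Section 4.3 with an admissible phase. If every node $D$ has at least*

$$
t_D=\lceil\log_2\gamma+C_2\log_2Z_D\rceil
$$

*bits, then the output $w$ of $\mathrm{Rem}_{\mathcal R}(v)$ satisfies*

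$$
\|w-Q_{\mathcal R}(A)v\|\le C\,4^{-\ell}M^{25}\|v\| .
$$

The factor $M^{25}$ is harmless because we can make $v$ small cheaply. After about $\sqrt M$ damping steps on a residual $r$, multiplication by $A^{m-1}$ leaves a vector of norm $O(M^{-25}\|r\|)$. This determined our choice of $m$.

Write $T_{\mathcal R}(z)=1-zU(z)$. Let $t_*=\lceil\log_2\gamma+C_3(\ell+\log_2M)\rceil$ and $\theta=C_0\rho^{-N}$, with constants fixed in Appendix A.4. The *working format* has $t_*+\lceil\log_2(1/\tau)\rceil$ bits.

**Algorithm 2.** $\mathrm{Solve}(A,b,\tau)$. Set $x=0$, and repeat the following $\lceil\ln(2/\tau)/\ln(1/\theta)\rceil$ times.

1. Form $r=b-Ax$ in the working format.
2. Round $r$ to $t_*$ bits and set $y=0$. Repeat $K=\lceil\sqrt M\rceil$ times: $y'=r/2-Ar/4$, then $y\leftarrow y+y'$ and $r\leftarrow r-Ay'$.
3. Form $v=A^{m-1}r$ and compute $w=\mathrm{Rem}_{\mathcal R}(v)$.
4. Set $y\leftarrow y+U(A)r-w$.
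5. Set $x\leftarrow x+y$ in the working format.

Steps 2–4 form a *cycle*. They use $t_*$ bits outside the tree and $t_D$ bits at node $D$.

**Theorem 2 (Krylov rate at bounded mean precision).** *Assume (1), $W(A)\subset\Omega$, and (M1)–(M2). Let $0<\varepsilon\le1$ and $0<\tau\le1/2$. Take an admissible phase and $\ell=\lceil C_4/\varepsilon\rceil$. There is $t_0\le\log_2\gamma+C/\varepsilon$ such that Algorithm 2 has the following properties.*

*(a) Accuracy. It returns $x$ with $\|b-Ax\|\le\tau\|b\|$.*

*(b) Work. The number of products with $A$ is at most*

$$
(1+\varepsilon)\frac{\ln(1/\tau)}{g}+\frac{C}{\varepsilon g}.
$$

*The number of updates is at most $C$ times the number of products, and $O(\log(2/g))$ vectors are stored.*

*(c) Precision. For every $k\ge0$, the fraction of a cycle's operations that use more than $t_0+k$ bits is at most $C2^{-ck}$. None uses more than $t_0+C\log(2/g)$ bits.*

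*(d) Mean precision. If $\ln(1/\tau)\le1/g$, the mean significand length over all operations, including those in the working format, is at most $\log_2\gamma+C/\varepsilon$.*

*Parts (a) and (b) remain true if formats are lengthened, provided no child has a longer format than its caller.*

In particular, a single format of $\log_2\gamma+O(1/\varepsilon)$ bits can perform all but a fraction $\varepsilon$ of the operations. The matrix may be singular when rounded to that format.

In the terminology of [1], a cycle is a $\theta$-corrector, so it can serve as a child in a CAMPS tree and be checked there. The nodes inside a cycle are not required to reduce a residual.

### 4.5 How many formats are needed

Hardware offers few formats, so we next limit their number. Call a deterministic method *valid* for $(\kappa,\tau)$ if it accesses $A$ only through products obeying (M1) and always reaches relative residual $\tau$. The guarantee must hold in every dimension, for every Hermitian $A$ with spectrum in $[1/\kappa,1]$, and for all errors that the model permits.

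**Theorem 3 (The hierarchy of formats).**

*(a) Let $0\le t<\log_2\kappa$. On some instance, every valid method performs at least*

$$
\tfrac12\big(\sqrt{\kappa2^{-t}}-1\big)\ln(1/\tau)-1
$$

*products with more than $t$ bits.*

*(b) Fix $L\ge1$, $\gamma$, and $\tau=1/2$, and charge $t$ for an operation in a $t$-bit format. Among valid methods that use at most $L$ formats, chosen in advance as functions of $\kappa$, the least worst-case cost is*

$$
\Theta\big(\sqrt\kappa\,\log^{(L)}\kappa\big)\qquad(\kappa\to\infty).
$$

*The lower bounds hold even if updates are exact and free. The upper bound rounds and charges them.*

Part (a) shows that the exponential form of the tail in Theorem 2(c) cannot be improved in this model. Part (b) shows that each additional format lowers the asymptotic cost. No fixed number of formats attains the cost $O(\sqrt\kappa)$ of the full tree.

## 5 Instances

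**Corollary 1.** *Assume (M1)–(M2), and let $\varepsilon$ and $\tau$ be as in Theorem 2. The following product counts are attained, with the precision bounds of that theorem.*

1. *If $A$ is Hermitian with spectrum in $[1/\kappa,1]$ and $\kappa\ge9$, the count is*
$$
\tfrac12(1+\varepsilon)\sqrt\kappa\,\ln(1/\tau)+O(\sqrt\kappa/\varepsilon).
$$
2. *If $A$ has singular values in $[1/\kappa,1]$ with $\kappa\ge3$, and (M1) also holds for $A^*$, the number of products with $A$ or $A^*$ is*
$$
(1+\varepsilon)\kappa\ln(1/\tau)+O(\kappa/\varepsilon).
$$
3. *For the upwind convection–diffusion stencil of [1], with fixed flow speed and mesh width $h\to0$, the count is $O(h^{-1}\ln(1/\tau))$.*

The first count has the leading term of the classical conjugate gradient bound. The second has the optimal order even among randomized methods with exact products [22].

Suppose that the matrix in the first case has order $n$ and a bounded number of nonzeros per row and column, and that $\ln(1/\tau)\le\kappa^{1/4}$. Charge the schoolbook cost $t^2$ for each $t$-bit scalar operation. Summing the tail in Theorem 2(c) and adding the working-format operations gives a total cost of

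$$
O\big(n\sqrt\kappa\,\ln(1/\tau)\big).
$$

The number of bit operations on significands thus has the same order as the classical bound on exact real operations for conjugate gradients.

## 6 Conclusion & Future Extensions

A low-precision node does not have to solve a linear system to be useful. When it computes a polynomial remainder, a deep tree keeps the worst-case Krylov rate at a mean precision independent of the condition number.

**Limitations.**

- We have not optimized the constants, and the proof does not certify FP16 on problems of practical size.
- The enclosure $\Omega$ must be known. The rate is the worst-case rate for $\Omega$ and does not include superlinear convergence.
- Arithmetic is complex unless the data are real and $\Omega$ is a real interval.
- Exponent fields, sparse indices, and precomputation are not charged.
- A preconditioner can be included in $A$, but its rounding errors then enter $\gamma$.
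- The lower bounds concern guarantees derived from (M1). They do not cover methods that exploit a particular rounding rule or exactly representable entries.

**Open questions.** The main practical question is how small $m$ can be made. A second is whether $\Omega$ can be learned during the solve while keeping the factor $1+\varepsilon$.

## A Supplementary Details

We omit the argument $A$ when a polynomial acts on a vector.

### A.1 Proof of child-to-parent propagation

**Proof of Lemma 1.** Put $\tilde v=v_D+e_0=v_{D_1}$. Since $w_1=Q_{D_1}\tilde v+E_{D_1}$, step 3 gives

$$
v_{D_2}=P_{D_1}\tilde v+A^mE_{D_1}+e_1 .
$$

Substitute this and $w_2=Q_{D_2}v_{D_2}+E_{D_2}$ into step 5:

$$
w_D=(S_D+T_{D_2}Q_{D_1}+Q_{D_2}P_{D_1})\tilde v+(T_{D_2}+A^mQ_{D_2})E_{D_1}+E_{D_2}+Q_{D_2}e_1+e_2 .
$$

The first bracket is $Q_D$ by (3), and the second is $P_{D_2}$. ∎

### A.2 Proofs for the leaf polynomials

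We first record three facts.

**An integral representation.** The level curves $\psi(\{|\omega|=R\})$, $R>1$, of a convex set are convex [23]. Hence, for $z\in\Omega$, the function $\omega\psi'(\omega)/(\psi(\omega)-z)$ has nonnegative real part on $|\omega|>1$. It equals $1$ at infinity. By Herglotz's theorem, it equals $\int(\omega+\xi)/(\omega-\xi)\,d\sigma_z(\xi)$ for a probability measure $\sigma_z$ on the unit circle. Integration gives the classical formula

$$
\ln|\psi(\omega)-z|=\ln(\chi|\omega|)+2\int\ln|1-\xi/\omega|\,d\sigma_z(\xi). \tag{6}
$$

**Two scale bounds.** The convex set bounded by the level curve $|\omega|=\rho$ has capacity $\chi\rho$. It contains $0$ and a point of modulus one, and hence a unit segment. Therefore $\chi\rho\ge1/4$. At $\omega=\rho$, formula (6) gives $|z|\ge\chi\rho(1-1/\rho)^2$ on $\Omega$. Since $1-1/\rho\ge1-2^{-1/M}\ge1/(2M)$, we obtain

$$
\chi\rho\ge\tfrac14,\qquad \|A^{-1}\|\le\operatorname{dist}(0,\Omega)^{-1}\le16M^2. \tag{7}
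$$

**Damping.** For $z\in\Omega$, write $z/2=ae^{\mathrm i\alpha}$, where $0\le a\le1/2$ and $\cos\alpha\ge0$. Then

$$
|s(z)|^2=1-a^2+a^4-2a\cos\alpha\,(1+a^2-2a\cos\alpha)\le1-\tfrac3{16}|z|^2 .
$$

Thus $|s|\le1$ on $\Omega$. Maximizing $|z|^qe^{-3k|z|^2/32}$ gives

$$
\max_\Omega|z^qs(z)^k|\le Ck^{-q/2}\qquad(k\ge1,\ 0\le q\le m). \tag{8}
$$

**Proof of Lemma 2.** Fix a block $D$. Put $\nu=\ell|D|$ and $F_D(z)=\prod_{k\text{ in }D}(\zeta_k-z)/\chi$. Then $|F_D(0)|=\delta_D\rho^\nu$ and $\pi_D=F_D/F_D(0)$. For a uniformly distributed phase, we claim that

$$
\max_\Omega|F_D|\le4,\qquad \delta_D\le4,\qquad \mathbb E\,\delta_D^{-1/4}\le\sqrt2, \tag{9}
$$

where the first two bounds hold for every phase.

It suffices to prove (9) when $\Omega$ is bounded by an analytic curve. For the general case, replace $\psi(\omega)$ by $\psi(R\omega)$ and let $R\downarrow1$. The points $\zeta_k$ converge uniformly in $\varphi$ and stay away from zero.

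For an analytic boundary, (6) extends to the unit circle wherever $\psi(\omega)\ne z$. The preimages of the points of $D$ are the solutions of $\omega^\nu=e^{\mathrm i\varphi_D}$, where $\varphi_D$ is uniform modulo $2\pi$. Summing (6) over them gives

$$
\ln|F_D(z)|=2\int\ln\big|1-\xi^\nu e^{-\mathrm i\varphi_D}\big|\,d\sigma_z(\xi),\qquad z\in\Omega .
$$

This proves the first bound. Jensen's inequality also gives

$$
\mathbb E\,|F_D(z)|^{-1/4}\le\frac1\pi\int_0^\pi|1-e^{\mathrm i\alpha}|^{-1/2}\,d\alpha\le\frac1\pi\int_0^\pi(2\alpha/\pi)^{-1/2}\,d\alpha=\sqrt2 .
$$

The function $F_D(\psi(\omega))/\omega^\nu$ is analytic across the unit circle and has no zeros outside it, including at infinity. So $\ln\delta_D$ is the Poisson average at $\rho$ of $\ln|F_D\circ\psi|$ on the circle. This proves the second bound in (9). A further application of Jensen's inequality proves the third.

At most three blocks of each size are near $i$, so $\mathbb E\,\mu_i\le1+6\sqrt2$. The left side of (5) therefore has mean less than $21$. By Markov's inequality, at least half of the phases are admissible. The bound for $\pi_{\mathcal R}$ follows directly from (9).

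Now let $i\in I$, and let $q=2^j$ be the least power of two with $q\ge|I|$. One or two blocks of size $q$ cover $I$. They are near $i$, so each satisfies $1/\delta_D\le(q\mu_i)^4$.

Split these blocks along the two ends of $I$. This produces at most $2j+2$ blocks $B$, each contained in $I$ or disjoint from it. By (9), $\max_\Omega|\pi_B|\le4/\delta_B$ and $4/\delta_B\ge1$. We may therefore include the pieces outside $I$ in an upper bound. Since $\delta$ is multiplicative under splitting,

$$
\max_\Omega|\pi_I|\le\prod_{B\subset I}\frac4{\delta_B}\le\prod_{\text{all pieces }B}\frac4{\delta_B}\le4^{2j+2}(q\mu_i)^8=16\,\mu_i^8q^{12}.
$$

The result follows from $q<2|I|$. ∎

**Proof of Lemma 3.** Since $Z_D\ge2$, a fixed power of $Z_D$ absorbs any absolute constant. Part 1 follows from (2), Lemma 2, and $|s|\le1$.

For part 2 with $I$ nonempty, apply Lemma 2 at the first leaf of $I$. This gives the first estimate. Using (8) as well, we get

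$$
\|A^mP_I(A)\|\le C\mu_D^8|I|^{12-m/2},
$$

which implies the second. For empty $I$, use $\|A^m\|\le2^m$.

For part 3, (7) shows that the points of leaf $i$ satisfy

$$
\prod|\zeta_k|=\delta_{\{i\}}(\chi\rho)^\ell\ge\mu_i^{-4}4^{-\ell}.
$$

Every $|\zeta_k|$ is at most one, so each satisfies $1/|\zeta_k|\le4^\ell\mu_i^4$. The coefficient sum of $P_i$ is at most $2\prod(1+1/|\zeta_k|)\le2\cdot8^\ell\mu_i^4$. This covers the coefficients at a leaf.

For a general block, let $\Lambda$ be the sum of the reciprocal moduli of the zeros of $P_D$. Both zeros of $s$ have modulus two, so

$$
1\le\Lambda\le|D|(1+\ell4^\ell\mu_D^4)\le Z_D^C .
$$

The coefficient of $z^q$ in $P_D$ has modulus at most $\Lambda^q/q!$. Hence the coefficient sum of $T_D$ is at most $e\Lambda^m$, and that of $S_D$ is at most $e^2\Lambda^{2m}$.

For $|z|\le1/\Lambda$, the same coefficient bound gives $|Q_D(z)|\le e\Lambda^m$. For $z\in\Omega$ with $|z|>1/\Lambda$,

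$$
|Q_D(z)|\le\Lambda^m\big(|P_D(z)|+e\Lambda^m\big)\le Z_D^C .
$$

Now apply (2). ∎

### A.3 Proof of stability at every depth

We use a crude bound for Horner's rule. When $\gamma u\le1$, the error in evaluating $\sum_{j=0}^qA^j(\alpha_jv+\beta_jw)$ is at most

$$
C^{q+1}\gamma u\sum_j\big(|\alpha_j|\|v\|+|\beta_j|\|w\|\big). \tag{10}
$$

Indeed, $\|A\|\le2$, so each step enlarges the partial result and the accumulated error by at most a constant factor. It also adds an error of order $\gamma u$ times its operands.

**Proof of Theorem 1.** Unrolling Lemma 1 gives

$$
E_D=\sum_{B\subseteq D}P_{(B^+,D^+]}f_B \tag{11}
$$

and

$$
v_D=P_{(0,D^-]}v+\sum_{D\subseteq B\ne\mathcal R}P_{(B^-,D^-]}d_B+\sum_{B^+\le D^-}A^mP_{(B^+,D^-]}f_B, \tag{12}
$$

where all sums run over blocks. For (12), note that every block to the left of $D$ lies in exactly one left sibling of $D$ or of an ancestor of $D$.

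Put

$$
V=\max_{0\le k<M}\|P_{(0,k]}v\|,\qquad \eta_D=\frac{4^{-\ell}}{8|D|H_D}.
$$

We prove, by induction in the order of execution, that every local error of every node $D$ has norm at most $\eta_DV$. Suppose this holds for all local errors committed so far.

*Inputs.* If $v_D$ has been formed, all errors in (12) have already been committed.

In the first sum, $d_B$ is a local error of the parent $B'$ of $B$, and the interval lies in $B'$. By Lemma 3(1), the term has norm at most $V/(8|B'|)$. These terms sum to at most $V/8$.

In the second sum, Lemma 3(2) bounds the term of $B$ by

$$
\frac{V}{8|B|\,(1+D^--B^+)^2}.
$$

Blocks of the same size have distinct values of $B^+$. Therefore

$$
\|v_D\|\le V\Big(1+\frac18+\frac18\sum_{j\ge0}2^{-j}\sum_{k\ge1}k^{-2}\Big)\le2V .
$$

*Outputs.* If $D$ has finished, (11) has fewer than $2|D|$ terms, each of norm at most $H_DV/8$. Thus

$$
\|w_D\|\le2H_DV+\|E_D\|\le3|D|H_DV .
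$$

*The next error.* Let $D$ be the node that commits it, and let $u_D$ be its unit roundoff. The input of $D$ and the outputs of its finished children have norms at most $Z_D^CV$. The coefficient sums are at most $H_D$. The Horner degree is at most $m$ for an adapter and at most $\ell$ for a leaf, so the factor $C^{q+1}$ in (10) is at most $Z_D^C$.

By (10), (M2), and Lemmas 1 and 3, the next local error has norm at most $\gamma u_DZ_D^CV$, where $C$ does not depend on $C_2$. Also $1/\eta_D\le Z_D^C$. Since $\gamma u_D\le Z_D^{-C_2}$, a large enough $C_2$ completes the induction.

Finally, apply (11) at the root and use the first estimate of Lemma 3(2):

$$
\|E_{\mathcal R}\|\le4^{-\ell}M^{12}V\sum_B\frac1{8|B|}\le4^{-\ell}M^{13}V .
$$

Lemma 2 with $i=1$, together with (2) and (5), gives $V\le CM^{12}\|v\|$. ∎

### A.4 Proof of convergence and cost

**Proof of Theorem 2.**

*One cycle.* By (5), $Z_{\mathcal R}\le42\cdot2^\ell M^2$, so $t_*\ge t_{\mathcal R}$ for large $C_3$. Let $r_0$ be the input of the cycle. Write $\mathcal E$ for any vector of norm at most $\gamma2^{-t_*}(2^\ell M)^C\|r_0\|$, where $C$ does not depend on $C_3$. Choose $C_3$ so large that each such vector below has norm at most $4^{-\ell}M^{-25}\|r_0\|$.

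Each damping step computes $s(A)r$ with error at most $C\gamma2^{-t_*}\|r\|$. All powers of $s(A)$ have norm at most three. By induction, the computed residuals have norm at most $4\|r_0\|$, and $\|y\|\le CK\|r_0\|$. After step 2 we therefore have

$$
r=s^Kr_0+\mathcal E,\qquad r_0-Ay=r+\mathcal E .
$$

Step 3 forms $v=A^{m-1}r+\mathcal E$. By (2) and (8),

$$
\|v\|\le(CK^{-50}+M^{-25})\|r_0\|\le CM^{-25}\|r_0\| .
$$

Theorem 1 gives $w=Q_{\mathcal R}v+E_{\mathcal R}$ with $\|E_{\mathcal R}\|\le C4^{-\ell}\|r_0\|$. By Lemma 3 and (10), the correction after step 4 satisfies

$$
r_0-Ay=T_{\mathcal R}r+Aw+\mathcal E=P_{\mathcal R}s^Kr_0+AE_{\mathcal R}+\mathcal E .
$$

Lemma 2, (2), and (5) bound the first term by $C\rho^{-N}\|r_0\|$. Since $4^{-\ell}<\rho^{-N}$, there is $C_0$ with

$$
\|r_0-Ay\|\le C_0\rho^{-N}\|r_0\|=\theta\|r_0\| .
$$

For large $C_4$, (4) gives $\theta\le1/2$.

*Part (a).* Let $R_k$ be the exact residual norm after $k$ cycles, and let $u$ be the working unit roundoff. If $R_k\le\|b\|$, then (7) bounds the iterate and the next correction by $CM^2\|b\|$. Hence

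$$
R_{k+1}\le\theta R_k+C\gamma uM^2\|b\|\le\theta R_k+\tfrac\tau4\|b\|
$$

for large $C_3$. By induction, $R_k\le\|b\|$ and $R_k\le(\theta^k+\tau/2)\|b\|$. The prescribed number of cycles gives (a).

*Part (b).* The leaves perform $M(\ell+2-m)$ products per cycle. The adapters perform $(M-1)(2m-1)$, and all other steps perform $O(\sqrt M)$. The total is at most $M(\ell+C)$.

Since $Mg\ge\ln2$, we have $\ln(1/\theta)=\ell Mg-\ln C_0\ge Mg(\ell-C)$. The number of products in the whole solve is therefore at most

$$
\frac{\ell+C}{\ell-C}\cdot\frac{\ln(2/\tau)}g+M(\ell+C).
$$

For large $C_4$, this gives the stated bound. Horner's rule needs a bounded number of updates per product. At most $1+\log_2M$ nodes are active at once, and each holds a bounded number of vectors.

*Part (c).* Choose $t_0=\lceil\log_2\gamma\rceil+C\ell$ so that

$$
t_D\le t_0+C_2\log_2(|D|\mu_D),\qquad t_*\le t_0+C_3\log_2M .
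$$

The second inequality and (4) give the bound on the longest format.

If $t_D>t_0+k$, then $|D|\mu_D>\Lambda^2$, where $\Lambda=2^{k/(2C_2)}$. Fewer than $2M/\Lambda$ blocks have $|D|>\Lambda$. Among the blocks of any one size, (5) gives $\sum_D\mu_D\le84M$, so at most $84M/\Lambda$ of them have $\mu_D>\Lambda$. The number of nodes with $t_D>t_0+k$ is thus at most

$$
\frac{2M}\Lambda+(1+\log_2\Lambda)\frac{84M}\Lambda\le CM2^{-ck}.
$$

Each node performs $O(\ell)$ operations, and a cycle performs at least $M\ell/2$.

The $O(\sqrt M)$ operations of the cycle outside the tree exceed $t_0+k$ bits only if $k<C_3\log_2M$. In that case their fraction is $O(M^{-1/2})\le C2^{-ck}$.

*Part (d).* Summing the tail in (c) bounds the mean within a cycle by $t_0+C$. The three working-format operations per cycle form a fraction $O(g)$ of all operations. Their length exceeds $t_0$ by $O(\log(2/g)+\ln(1/\tau))=O(1/g)$, so they add $O(1)$ to the mean. ∎

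### A.5 Proof of the hierarchy of formats

**Proof of Theorem 3.** *(a)* Restrict to matrices with spectrum in $[1/\kappa,2^{-t}]$, and put $\kappa'=\kappa2^{-t}$. By (M1), every product with at most $t$ bits may return zero. Answer all other products exactly, and suppose that the method never performs more than $k$ of them. What remains is the classical resisting-oracle argument [24], which we recall to fix the constants.

The Chebyshev bound is attained [25]. Thus there is an unreduced symmetric tridiagonal matrix $J$ of order $k+2$, with spectrum in this interval, such that every polynomial $p$ of degree at most $k+1$ with $p(0)=1$ satisfies

$$
\|p(J)\mathbf e_1\|\ge\Big(\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}\Big)^{k+1}.
$$

In dimension $2k+3$, build orthonormal columns $Y=[y_1,\dots,y_{k+2}]$ with $y_1=b$. Choose $y_{i+1}$ orthogonal to the first $i$ exactly answered queries, and treat the output $x$ as query $k+1$. Put

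$$
A=YJY^*+\kappa^{-1}(I-YY^*).
$$

The answer to query $i$ depends on $Y$ only through $y_1,\dots,y_{i+1}$, so the construction is consistent.

The last entry of $Y^*x$ vanishes. Hence $Y^*(b-Ax)=p(J)\mathbf e_1$ for a polynomial $p$ as above. Validity and the inequality $\ln\frac{\sqrt{\kappa'}+1}{\sqrt{\kappa'}-1}\le\frac2{\sqrt{\kappa'}-1}$ give (a).

*(b)* Write $\lambda_i=\log_2^{(i)}\kappa$, and let $\kappa$ be large.

For the upper bound, use formats of $\lceil a\lambda_i\rceil$ bits, $1\le i\le L$, with a large constant $a$. Run Algorithm 2 with $\Omega=[1/\kappa,1]$ and $\varepsilon=1$, and lengthen each format to the next available one. There are $O(\sqrt\kappa)$ operations, and the longest format suffices for all of them.

The operations in the shortest format cost $O(\sqrt\kappa\,\lambda_L)$. For $i<L$, Theorem 2(c) bounds the number in format $i$ by

$$
O\big(1+\sqrt\kappa\,2^{-ca\lambda_{i+1}}\big)=O(\sqrt\kappa/\lambda_i),
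$$

provided $ca\ge1$. Each of these formats therefore costs $O(\sqrt\kappa)$.

For the lower bound, let the lengths be $b_1<\dots<b_L$, adding unused formats if necessary. Part (a) implies $b_L\ge\lambda_1/2$. Let $i$ be the least index with $b_i\ge\lambda_{L+1-i}/2$.

If $i=1$, part (a) with $t=0$ gives cost at least $c\sqrt\kappa\,\lambda_L$.

If $i>1$, put $\lambda=\lambda_{L+1-i}$. Then $b_{i-1}<\frac12\log_2\lambda$. By part (a), some instance needs at least $c\sqrt\kappa\,\lambda^{-1/4}$ products with more than $b_{i-1}$ bits. Each costs at least $\lambda/2$. Since $\lambda\ge\lambda_{L-1}$, the total is at least $c\sqrt\kappa\,\lambda^{3/4}\ge c\sqrt\kappa\,\lambda_L$. ∎

### A.6 Proofs for the instances

**Proof of Corollary 1.** For part 1, take $\Omega=[1/\kappa,1]$. Then $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)\le2$ and $g\ge2/\sqrt\kappa$.

For part 2, apply part 1 to $AA^*y=b$ with tolerance $\tau/2$. The two-stage product satisfies (M1) with constant $3\gamma$. Form $x=A^*y$ in the working format. By (7), its rounding adds at most $\tau\|b\|/2$ to the residual.

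For part 3, let $\beta\ge0$ be the flow speed and put $w=\beta h$. The matrix is

$$
(6+w)I-(X_1+X_1^*)-(X_2+X_2^*)-\big((1+w)X_3+X_3^*\big),
$$

where the shifts $X_j$ have numerical radius $\cos\pi h$. Each point of its field of values thus has the form

$$
6+w-\cos(\pi h)\big(\alpha+(2+w)\xi+\mathrm iw\eta\big),
$$

with real $\alpha,\xi,\eta$ such that $|\alpha|\le4$ and $\xi^2+\eta^2\le1$. By convexity of the square,

$$
\Big(\frac{4+(2+w)|\xi|}{6+w}\Big)^2\le\frac{4+(2+w)\xi^2}{6+w}\le1-\frac{\eta^2}3 .
$$

The field of values therefore lies in the ellipse with center $a_0=6+w$ and semiaxes $a_1=a_0\cos\pi h$ and $a_2=\sqrt3\,w\cos\pi h$. For this ellipse,

$$
\rho=\frac{a_0+\sqrt{a_0^2-a_1^2+a_2^2}}{a_1+a_2}=1+\frac{\sqrt{36\pi^2+3\beta^2}-\sqrt3\,\beta}6\,h+O(h^2).
$$

So $g=\Theta(h)$, and Theorem 2 applies after scaling. ∎
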